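# Minimax risk bounds for misspecified regression with operator-valued kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a universal constant, the minimax expected excess risk with respect to a ball in the reproducing kernel Hilbert space of any bounded operator-valued kernel. The outputs and the functions in the ball obey a common bound, the input distribution is arbitrary but given, and the sample size $\ell$ exceeds an explicit threshold. Nothing else is assumed about the regression function. The answer is a new effective dimension, attained by a skew-adjoint correction of the least-squares smoother.

With $d$ tasks, the best estimator with values in the hypothesis space loses at most a factor of order $\sqrt d$, and this is sharp. With infinitely many tasks its rate can be $\ell^{-\theta}$, for any $\theta\in(1/2,1)$, while the minimax rate is $1/\ell$. In the worst case over input distributions, however, regularized least-squares is optimal up to a constant.

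For kernels bounded in Hilbert–Schmidt norm we also give an algorithm that does not know the input distribution. Under a further condition on $\ell$, it attains the new bound up to logarithms and a second-order term.

## 1 Introduction

This work studies how well one can learn with an operator-valued kernel when the hypothesis space need not contain the regression function. Such kernels encode prior knowledge about the relations among tasks [9], and this knowledge is seldom exact. De Vito and Caponnetto [4] allowed for this. They compared regularized least-squares (RLS) with the best function in the hypothesis space, and bounded the excess risk through the effective dimension $\mathcal N(\lambda)$. Two questions follow: is $\mathcal N(\lambda)$ the right measure of complexity, and is RLS the right algorithm?

The known answers concern special classes. In [3] the rates are shown to be optimal for finite-dimensional outputs, over classes defined by smoothness and eigenvalue decay. For infinite-dimensional outputs and smooth regression functions, optimal rates are known when the kernel is a scalar kernel times a fixed operator [7], [8], and [15] gives upper bounds for general kernels. Well-specified linear models with a given bound on the noise covariance are treated in [11]. For scalar outputs, misspecification is studied through entropy in [12]. Predictors outside the hypothesis space are known to help in scalar linear regression when the competing functions can be much larger than the outputs [5], [14]. We exclude that regime, so the effect found here has a different cause.

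We answer both questions for every bounded kernel, assuming that outputs and competitors obey a common bound and that $\ell$ exceeds an explicit threshold.

- For a given input distribution, the minimax excess risk is determined by a new quantity $\mathcal D(\lambda)\le\mathcal N(\lambda)$ (Theorem 4).
- For some kernels, no estimator with values in the hypothesis space attains the minimax rate, even under the hypotheses of [4] (Theorem 5).
- In the worst case over input distributions, RLS is optimal up to a constant (Theorem 6).
- For Hilbert–Schmidt kernels, the bound in terms of $\mathcal D(\lambda)$ can be reached without knowing the input distribution, up to logarithms and a second-order term (Theorem 7). We do not know whether that term is necessary.

The mechanism is as follows. A bound on the norm of the output lets the noise concentrate on any one task. The RLS smoother is symmetric, so a task that borrows information from other tasks also passes its noise to them. It turns out that only the symmetric part of the smoother has to be preserved, and we are free to choose the direction in which information flows.

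This resembles orienting a graph so that all out-degrees are small. Proposition 1 is an analogue of Hakimi's orientation theorem [6], and Theorem 7 adapts the graph peeling procedure of [2]. The proof of Theorem 6 uses leave-one-out arguments in the manner of [16], [10], [14], and leverage sampling as in [1].

Section 2 states the learning problem. Section 3 gives the hypotheses, defines $\mathcal D(\lambda)$ and proves three preliminary results. Section 4 treats a given input distribution, and Section 5 an unknown one.

## 2 Learning from examples

The input space $X$ is Polish and the output space $Y$ is a real separable Hilbert space. The training set $\mathbf z=((x_1,y_1),\dots,(x_\ell,y_\ell))$ is drawn i.i.d. from a distribution $\rho$ with marginal $\nu$ and regression function $f_\rho$. The expected risk is
$$I[f]=\int\|f(x)-y\|^2\,d\rho(x,y).$$
Fix a hypothesis space $\mathcal H$ and constants $R,M>0$. Let $f_R$ minimize $I$ over the ball $\|f\|_{\mathcal H}\le R$. The *excess risk* is $\mathcal E[f]=I[f]-I[f_R]$. The RLS estimator $f_{\mathbf z}^\lambda$ minimizes over $\mathcal H$ the functional
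$$\frac1\ell\sum_{i=1}^\ell\|f(x_i)-y_i\|^2+\lambda\|f\|_{\mathcal H}^2 .$$

An *estimator* is any measurable rule that assigns to $\mathbf z$ a function $f_{\mathbf z}:X\to Y$. It is *proper* if $f_{\mathbf z}\in\mathcal H$, with no restriction on the norm. The *minimax excess risk* is
$$\mathcal R_\ell(\nu)=\inf_{f_{\mathbf z}}\ \sup_\rho\ \mathbb E\,\mathcal E[f_{\mathbf z}],$$
where $\rho$ ranges over all distributions with marginal $\nu$ and $\|y\|^2\le M$ almost surely. The estimator may depend on $\nu$. Restricting the infimum to proper estimators defines $\mathcal R^{\mathcal H}_\ell(\nu)$.

In [4] it is assumed that $I$ has a minimizer $f_{\mathcal H}$ over all of $\mathcal H$, with bounded residual. Our upper bounds cover that case, since one can take $f_R=f_{\mathcal H}$ when $R\ge\|f_{\mathcal H}\|_{\mathcal H}$. The lower bounds in Theorem 5 use only such distributions. Those in Theorems 4 and 6 use the whole class.

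## 3 Notations and preliminary results

The following hypotheses are in force throughout.

**Hypothesis 1** *The space $\mathcal H$ is a separable Hilbert space of functions $X\to Y$ with a weakly measurable reproducing kernel $K:X\times X\to\mathcal L(Y)$, and $\kappa=\sup_x\|K(x,x)\|$ is positive and finite.*

**Hypothesis 2** *Almost surely $\|y\|^2\le M$, and $\kappa R^2\le M$.*

In particular $\|y-f_R(x)\|^2\le4M$.

We write $L^2=L^2(X,\nu,Y)$, with norm $\|\cdot\|_\nu$. For operators, $\|\cdot\|$ is the uniform norm, $\|\cdot\|_2$ is the Hilbert–Schmidt norm, and inequalities refer to the positive semidefinite order. The letters $c,C$ denote positive universal constants that may change from line to line.

Let $K_xv=K(\cdot,x)v$, so that $f(x)=K_x^*f$, and put $T_x=K_xK_x^*$. Let $A:\mathcal H\to L^2$ be the inclusion and $T=A^*A=\int T_x\,d\nu$, the integral being weak. For $\lambda>0$ set
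$$\varphi_x=(T+\lambda)^{-1/2}K_x,\qquad \Phi=A(T+\lambda)^{-1/2},\qquad P=\Phi\Phi^* .$$
Then $\|\Phi\|\le1$ and $\|\varphi_x\|^2\le\kappa/\lambda$. The *smoother* $P$ has kernel $P(t,x)=\varphi_t^*\varphi_x$. It maps $f_\rho$ to $f^\lambda=(T+\lambda)^{-1}A^*f_\rho$, the minimizer of $I[f]+\lambda\|f\|_{\mathcal H}^2$.

An operator $G$ on $L^2$ will be called a *Carleman operator* if
$$Gu=\int G_xu(x)\,d\nu(x),\qquad \|G\|_{\rm c}^2:=\int\|G_x\|^2\,d\nu(x)<\infty,$$
for a strongly measurable family of operators $G_x:Y\to L^2$. In this case $(G^*w)(x)=G_x^*w$ and $\|G\|\le\|G\|_{\rm c}$. For example, $P_x=\Phi\varphi_x$.

We define the *mean* and *maximal leverage*
$$\mathcal L_1(\lambda)=\int\|P(x,x)\|\,d\nu,\qquad \mathcal L_\infty(\lambda)=\max\{1,\ \operatorname*{ess\,sup}_x\|P(x,x)\|\},$$
and the *oriented dimension*
$$\mathcal D(\lambda)=\inf\{\|G\|_{\rm c}^2:\ G+G^*=2P\}.\tag{1}$$
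Since $P$ is the symmetric part of every admissible $G$, and $G=P$ is admissible,
$$\Big(\frac{\|T\|}{\|T\|+\lambda}\Big)^2=\|P\|^2\le\mathcal D(\lambda)\le\|P\|_{\rm c}^2\le\mathcal L_1(\lambda)\le\mathcal N(\lambda):=\operatorname{Tr}[(T+\lambda)^{-1}T].\tag{2}$$

Let $\Pi(x)$ be a measurable family of orthogonal projections in $Y$ of rank at most $r$, acting pointwise on $L^2$. Then $\Pi P\Pi$ is the symmetric part of $\Pi G\Pi$, and $\|G\Pi\|_2^2=\int\|G_x\Pi(x)\|_2^2\,d\nu\le r\|G\|_{\rm c}^2$. Hence
$$\|\Pi P\Pi\|_2^2\le r\,\mathcal D(\lambda).\tag{3}$$
For $Y=\mathbb R$, (2) and (3) give $\mathcal D(\lambda)=\operatorname{Tr}[(T+\lambda)^{-2}T^2]$. They also show that multiplying a scalar kernel by the identity of $Y$ leaves $\mathcal D(\lambda)$ unchanged, whereas $\mathcal N(\lambda)$ is multiplied by $\dim Y$.

We next give a dual formula for $\mathcal D(\lambda)$. A *noise profile* is a finite family of measurable maps $s_a:X\to[0,1]$ and $e_a:X\to Y$ such that, for each $x$, the vectors $e_a(x)$ are orthonormal and $\sum_as_a(x)\le1$. We abbreviate
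$$s=s_a(t),\qquad s'=s_b(x),\qquad p=\langle e_a(t),P(t,x)e_b(x)\rangle,$$
and write $\iint$ for summation over $a,b$ and integration against $d\nu(t)\,d\nu(x)$. With the convention $0/0=0$, the *value* of the profile is
$$\mathcal V=\iint\frac{2ss'}{s+s'}\,p^2 .$$

**Proposition 1** *The infimum in (1) is attained, and $\mathcal D(\lambda)$ is the supremum of $\mathcal V$ over all noise profiles.*

**PROOF.** Both inequalities rest on the elementary identity
$$\min\Big\{\tfrac12(s'g^2+sg'^2):\ g+g'=2p\Big\}=\frac{2ss'}{s+s'}\,p^2.\tag{4}$$

Let $G$ be admissible and put $g_{ab}(t,x)=\langle e_a(t),(G_xe_b(x))(t)\rangle$. The constraint $G+G^*=2P$ gives $g_{ab}(t,x)+g_{ba}(x,t)=2p$ almost everywhere. By Bessel's inequality, symmetrization and (4),
$$\|G\|_{\rm c}^2\ge\int\sum_bs_b(x)\|G_xe_b(x)\|_\nu^2\,d\nu\ge\iint s'g_{ab}(t,x)^2\ge\mathcal V .$$

For the converse let $\bar{\mathcal V}=\sup\mathcal V$. Let $E_n$ project $L^2$ onto the functions that are constant on the cells of a finite partition of $X$ and take values in a finite-dimensional subspace $Y_n$. Choose the partitions and subspaces so that $E_n\to1$ strongly.

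For operators with $G=E_nGE_n$ we have
$$\|G\|_{\rm c}^2=\max_\Sigma\int\operatorname{Tr}(G_x\Sigma(x)G_x^*)\,d\nu,$$
where $\Sigma(x)$ is a positive operator on $Y_n$, constant on cells, with trace at most one. The integral is convex in $G$ and linear in $\Sigma$, and $\Sigma$ ranges over a compact convex set. By the minimax theorem, the maximum can be exchanged with the minimum over $G+G^*=2E_nPE_n$.

Diagonalizing a fixed $\Sigma$ gives a profile that is constant on cells. By (4), applied to each pair of transposed entries of $G$, the minimum over $G$ is the value of this profile with $p$ replaced by its averages over products of cells. By Jensen's inequality this is at most $\bar{\mathcal V}$. Thus there are $G_n$ with $G_n+G_n^*=2E_nPE_n$ and $\|G_n\|_{\rm c}^2\le\bar{\mathcal V}$.

Along a subsequence, $G_n\to G$ in the weak operator topology, and the functions $x\mapsto\|(G_n)_x\|$ converge weakly in $L^2(\nu)$ to some $g\ge0$. Then $G+G^*=2P$, $\int g^2d\nu\le\bar{\mathcal V}$, and
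$$|\langle u,G^*w\rangle_\nu|\le\|w\|_\nu\int g(x)\|u(x)\|\,d\nu\qquad\text{for all }u,w\in L^2 .$$
So $\|(G^*w)(x)\|\le g(x)\|w\|_\nu$ almost everywhere. Let $w$ range over a countable dense rational subspace. For almost every $x$, the map $w\mapsto(G^*w)(x)$ then extends to an operator $G_x^*$ of norm at most $g(x)$. Hence $\|G\|_{\rm c}^2\le\bar{\mathcal V}$. ∎

The next lemma shows that a skew-adjoint correction never increases the risk of $f^\lambda$.

**Lemma 2** *Let $B=-B^*$ be a bounded operator on $L^2$. Define $f^B$, $\omega$ and $\sigma\ge0$ by*
$$f^B=f^\lambda+B(f_\rho-f^B),\qquad \omega=(1-B)^{-1}(f_\rho-f^B),$$
$$\sigma^2=\lambda\|f^\lambda\|_{\mathcal H}^2+\|f^\lambda-f_R\|_\nu^2+\|f^B-f^\lambda\|_\nu^2 .$$
*For every $f\in L^2$, with $w=(1+B)(f-f^B)$,*
$$\mathcal E[f]\le\lambda R^2-\sigma^2+\|w\|_\nu^2-2\langle w,\omega\rangle_\nu.\tag{5}$$
*Moreover,*
$$\|\omega\|_\nu^2\le M,\qquad\|B\omega\|_\nu\le\sigma,\qquad\|\Phi^*\omega\|_{\mathcal H}\le2\sigma.\tag{6}$$

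**PROOF.** Since $\|(1\pm B)u\|_\nu^2=\|u\|_\nu^2+\|Bu\|_\nu^2$, the operators $(1\pm B)^{-1}$ and $B(1\pm B)^{-1}$ exist and are contractions.

Put $r=f_\rho-f^B$. Then $(1+B)r=f_\rho-f^\lambda$ and $Br=f^B-f^\lambda$, so
$$I[f^B]=I[f^\lambda]-\|f^B-f^\lambda\|_\nu^2 .$$
Expanding the regularized risk around its minimizer gives
$$I[f^\lambda]+\lambda\|f^\lambda\|_{\mathcal H}^2+\|f^\lambda-f_R\|_\nu^2\le I[f_R]+\lambda R^2 .$$
Hence $\mathcal E[f^B]\le\lambda R^2-\sigma^2$. Now (5) follows from
$$I[f]-I[f^B]=\|f-f^B\|_\nu^2-2\langle f-f^B,r\rangle_\nu,\qquad f-f^B=(1+B)^{-1}w .$$

For (6), note that $\|\omega\|_\nu\le\|r\|_\nu\le\|(1-P)f_\rho\|_\nu\le\sqrt M$ and $B\omega=(1-B)^{-1}Br$. Finally,
$$\omega=(f_\rho-f^\lambda)+B(1-B)^{-1}Br .$$
The second term has norm at most $\sigma$, and so does $\Phi^*(f_\rho-f^\lambda)=\lambda(T+\lambda)^{-1/2}f^\lambda$. ∎

The last preliminary result is needed only for Theorem 7.

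**Proposition 3** *Let $\xi_1,\dots,\xi_n$ be i.i.d. positive operators on a separable Hilbert space, with $\|\xi_i\|\le a$, $\|\xi_i\|_2\le b$ and $\|\mathbb E\xi_i\|\le1$. For $0<\epsilon\le1$,*
$$\mathbf P\Big[\Big\|\frac1n\sum_i\xi_i-\mathbb E\xi_1\Big\|>\epsilon\Big]\le8\Big(1+\frac{b^2}a\Big)e^{-n\epsilon^2/(5a)} .$$

**PROOF.** By compressing to increasing finite-dimensional subspaces, it suffices to treat matrices. Theorem 7.7.1 of [13] concerns independent centered symmetric matrices of norm at most $a$ whose second moments have sum at most $V$. It states that the largest eigenvalue of their sum exceeds $t\ge\|V\|^{1/2}+a/3$ with probability at most
$$4\,\frac{\operatorname{Tr}V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+at/3}\Big).$$
For smaller $t>0$ this expression exceeds one. Apply the bound to $\pm(\xi_i-\mathbb E\xi_i)$ with $t=n\epsilon$ and $V=n(\mathbb E\xi_1^2+a\,e\otimes e)$, where $e$ is a unit vector. Here $na\le\|V\|\le2na$ and $\operatorname{Tr}V\le n(b^2+a)$. ∎

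## 4 Risk bounds for a given marginal

Our main result identifies the minimax excess risk with
$$\varepsilon_\ell(\nu)=\inf_{\lambda>0}\Big\{\lambda R^2+\frac{M\,\mathcal D(\lambda)}\ell\Big\}.$$

**Theorem 4** *Under Hypotheses 1 and 2, for every marginal $\nu$ and every $\ell$ with $\ell\|T\|\ge\kappa$,*
$$\frac{\varepsilon_\ell(\nu)}{256\pi}\le\mathcal R_\ell(\nu)\le\varepsilon_\ell(\nu).$$
*The upper bound holds for all $\ell$.*

**PROOF.** The first step gives the upper bound and the others the lower bound.

**Step 1: the estimator.** Let $G=P+B$ be admissible in (1), so that $B$ is skew-adjoint. Set
$$f_{\mathbf z}=(1+B)^{-1}\frac1\ell\sum_{i=1}^\ell G_{x_i}y_i.\tag{7}$$
Since $(1+B)f^B=Gf_\rho$, the vector $w$ of Lemma 2 is $\frac1\ell\sum_iG_{x_i}y_i-Gf_\rho$. It has mean zero, so (5) gives
$$\mathbb E\,\mathcal E[f_{\mathbf z}]\le\lambda R^2+M\|G\|_{\rm c}^2/\ell.\tag{8}$$
Optimizing over $G$ and $\lambda$ proves the upper bound.

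**Step 2: a random distribution.** We shall prove that, for every $\ell$ and every $\lambda\ge\kappa/(16\ell)$,
$$\mathcal R_\ell(\nu)\ge\frac1{128\pi}\min\Big\{\lambda R^2,\frac{M\mathcal D(\lambda)}\ell\Big\}.\tag{9}$$
Fix a profile with $\mathcal V>0$, and put
$$\gamma=\min\Big\{\frac1{16\ell},\frac{\lambda R^2}{2M\mathcal V}\Big\},\qquad m=\gamma M\mathcal V .$$
Let $Z_a(x)$ be a centered Gaussian field with covariance
$$\Gamma=\Gamma_{ab}(t,x)=\mathbb E[Z_a(t)Z_b(x)]=\gamma\,\frac{2\sqrt{ss'}}{s+s'}\,p .$$
Such a field exists. With $\chi_s(u)=\sqrt{2s}\,e^{-su}$, the kernel $\Gamma$ is the Gram kernel of the vectors $\sqrt\gamma\,\varphi_xe_a(x)\otimes\chi_{s_a(x)}$ in $\mathcal H\otimes L^2(0,\infty)$. Expanding them in a basis gives a jointly measurable version. All variances are at most $\gamma\kappa/\lambda\le1$. Moreover,
$$\sqrt{ss'}\,\Gamma p\ge0,\qquad\iint\sqrt{ss'}\,\Gamma p=\gamma\mathcal V,\qquad\iint s\,\Gamma^2=\iint\frac{s+s'}2\,\Gamma^2=\gamma^2\mathcal V.\tag{10}$$

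Given $Z$, let $\rho$ be the law of $(x,y)$, where $x\sim\nu$,
$$y=\sqrt M\sum_a\sqrt{s_a(x)}\,\operatorname{sign}(Z_a(x)+\xi_a)\,e_a(x),$$
and the $\xi_a$ are independent standard normal variables. Then $\|y\|^2\le M$ and
$$f_\rho=\sqrt M\sum_a\sqrt{s_a}\,\psi(Z_a)\,e_a,$$
where $\psi$ is odd and $\psi'(z)=\sqrt{2/\pi}\,e^{-z^2/2}$. Because $\psi$ is odd and Lipschitz, every Gaussian variable $N$ satisfies
$$|\mathbb E\psi(N)|\le\sqrt{2/\pi}\;|\mathbb EN|.\tag{11}$$
In the next two steps, expectations include the average over $Z$.

**Step 3: the gain of an arbitrary estimator.** Let $\mathcal G$ be the $\sigma$-algebra generated by the inputs $x_i$ and the variables $Z_b(x_i)+\xi_{ib}$. The training set is $\mathcal G$-measurable. Completing the square gives
$$\mathbb E\big(I[0]-I[f_{\mathbf z}]\big)=\mathbb E\big(2\langle f_{\mathbf z},f_\rho\rangle_\nu-\|f_{\mathbf z}\|_\nu^2\big)\le\mathbb E\big\|\mathbb E[f_\rho\mid\mathcal G]\big\|_\nu^2 .$$
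Given the inputs, the variables $Z_b(x_i)+\xi_{ib}$ form a Gaussian vector whose covariance dominates the identity. Hence $Z_a(t)$ is conditionally Gaussian given $\mathcal G$, and its conditional mean has second moment at most $\mathbb E\sum_{i,b}\Gamma_{ab}(t,x_i)^2$. By (11) and (10),
$$\mathbb E\big(I[0]-I[f_{\mathbf z}]\big)\le\frac2\pi M\ell\iint s\,\Gamma^2=\frac2\pi\ell\gamma m\le\frac m{8\pi}.\tag{12}$$

**Step 4: the gain of the best function in the ball.** Put $u=\sqrt M\sum_a\sqrt{s_a}Z_ae_a$ and $q=\langle u,Pu\rangle_\nu$. By (10), $\mathbb Eq=m$. Since $q$ is the squared norm of a centered Gaussian vector, $\mathbb Eq^2\le3m^2$.

Gaussian integration by parts gives $\mathbb E[\psi(Z_a(t))Z_b(x)]=\Gamma\,\mathbb E\psi'(Z_a(t))$. The last expectation is at least $1/\sqrt\pi$, because the variance is at most one. Applying (11) conditionally on $Z_a(t)$ gives $|\mathbb E[\psi(Z_a(t))\psi(Z_b(x))]|\le\frac2\pi|\Gamma|$. The sign condition in (10) lets us use both estimates term by term:
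$$\mathbb E\langle f_\rho,Pu\rangle_\nu\ge\frac m{\sqrt\pi},\qquad\mathbb E\langle f_\rho,Pf_\rho\rangle_\nu\le\frac{2m}\pi .$$
By the Cauchy–Schwarz inequality,
$$\mathbb E\big[\langle f_\rho,Pu\rangle_\nu\mathbf 1_{q>24m}\big]\le\Big(\frac{2m}\pi\cdot\frac{\mathbb Eq^2}{24m}\Big)^{1/2}\le\frac m{2\sqrt\pi}.$$

The function $g=(T+\lambda)^{-1}A^*u$ satisfies $Ag=Pu$ and $\|g\|_\nu^2+\lambda\|g\|_{\mathcal H}^2=q$. So $f=\mathbf 1_{q\le24m}\,g/(2\sqrt\pi)$ has $\|f\|_{\mathcal H}^2\le6m/(\pi\lambda)\le R^2$. Therefore
$$\mathbb E\big(I[0]-I[f_R]\big)\ge\mathbb E\big(2\langle f,f_\rho\rangle_\nu-\|f\|_\nu^2\big)\ge\frac m{2\pi}-\frac m{4\pi}=\frac m{4\pi}.$$
Subtracting (12) gives $\mathcal R_\ell(\nu)\ge m/(8\pi)$. Taking the supremum over profiles and using Proposition 1 proves (9).

**Step 5: choice of $\lambda$.** By (2), $\mathcal D(\lambda)\ge1/4$ for $\lambda\le\|T\|$. Thus
$$\varepsilon_\ell(\nu)\ge\min\{\|T\|R^2,\ M/(4\ell)\}\ge\kappa R^2/(4\ell).$$
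So $\lambda=\varepsilon_\ell(\nu)/(2R^2)$ is allowed in (9). For this $\lambda$, the definition of $\varepsilon_\ell(\nu)$ gives $M\mathcal D(\lambda)/\ell\ge\varepsilon_\ell(\nu)/2$, and the lower bound follows. ∎

The excess risk of (7) can be negative, but the upper bound does not depend on such cancellation. Indeed, (6) gives
$$\mathbb E\langle w,\omega\rangle_\nu^2\le\frac M\ell\|P\omega-B\omega\|_\nu^2\le\frac{9M\sigma^2}\ell .$$
Use $2|\langle w,\omega\rangle_\nu|\le\sigma^2+\langle w,\omega\rangle_\nu^2/\sigma^2$ in (5); this term vanishes if $\sigma=0$. For the optimal $G$ we obtain
$$\mathbb E\max\{\mathcal E[f_{\mathbf z}],0\}\le\lambda R^2+M(\mathcal D(\lambda)+9)/\ell .$$

The estimator (7) is in general not proper. The next theorem shows that this is unavoidable, although the class is convex and the loss is quadratic and bounded on it.

**Theorem 5** *Assume Hypotheses 1 and 2. In parts (ii) and (iii), $M=R=1$ and $\nu$ is Lebesgue measure on $[0,1)$.*

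*(i) If $\dim Y=d<\infty$ and $\ell\|T\|\ge\kappa$, then $\mathcal R_\ell^{\mathcal H}(\nu)\le256\pi\sqrt d\;\mathcal R_\ell(\nu)$.*

*(ii) For every $d\ge2$ there is a kernel with $\dim Y=d$ such that, for all large $\ell$,*
$$\mathcal R_\ell(\nu)\le\frac3\ell,\qquad\mathcal R_\ell^{\mathcal H}(\nu)\ge\frac{\sqrt{d-1}}{16\,\ell}.$$

*(iii) For every $\theta\in(1/2,1)$ there are a kernel with $\sup_x\|K(x,x)\|_2\le1$ and constants $c_\theta,C_\theta>0$ such that, for all $\ell$,*
$$\mathcal R_\ell(\nu)\le C_\theta\,\ell^{-1},\qquad\mathcal R_\ell^{\mathcal H}(\nu)\ge c_\theta\,\ell^{-\theta}.$$
*If $\theta>2/3$, the operator $T$ can be taken to be trace class.*

**PROOF.** **Step 1: part (i).** Choose measurable rank-one projections $\Pi(x)$ with $\|P_x\Pi(x)\|=\|P_x\|$. Applying (3) to $\Pi$ and to the identity of $Y$ gives
$$\|P\|_{\rm c}^2=\|P\Pi\|_2^2=\operatorname{Tr}\big(P\,P^{1/2}\Pi P^{1/2}\big)\le\|P\|_2\,\|\Pi P\Pi\|_2\le\sqrt d\;\mathcal D(\lambda).$$
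For $B=0$ the estimator (7) is $(T+\lambda)^{-1}\frac1\ell\sum_iK_{x_i}y_i$, which is proper. Now apply (8) and Theorem 4.

**Step 2: a family of kernels.** Let $e_0,e_1,\dots$ be an orthonormal basis of $Y$, and let $(u_j)_{j\ge1}$ be orthonormal real functions on $[0,1)$. For $\mu_j>0$ and $0<\tau_j\le1$ put
$$F_j(x)=\sqrt{1-\tau_j}\,e_j+\sqrt{\tau_j}\,u_j(x)e_0,\qquad K(t,x)=\sum_j\mu_jF_j(t)\otimes F_j(x).$$
In this model, task $j$ is a multiple of the $j$th coefficient of task $0$. The $F_j$ are orthonormal in $L^2$, the $\sqrt{\mu_j}F_j$ form an orthonormal basis of $\mathcal H$, and $P=\sum_jp_jF_j\otimes F_j$ with $p_j=\mu_j/(\mu_j+\lambda)$.

Define $G$ by deleting the entries of $P$ that lead from task $0$ to task $j$ and doubling the opposite ones. With $v_j=\langle v,e_j\rangle$,
$$G_xv=\sum_jp_j\Big[(1-\tau_j)v_je_j+\Big(2\sqrt{\tau_j(1-\tau_j)}\,v_j+\tau_ju_j(x)v_0\Big)u_je_0\Big].$$
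Then $G+G^*=2P$ and $\|G_xv\|_\nu^2\le3\sum_{j\ge1}v_j^2+2v_0^2\sum_j\tau_j^2u_j(x)^2$. Letting $\lambda\to0$ in (8), we get
$$\mathcal R_\ell(\nu)\le\frac1\ell\max\Big\{3,\ 2\sup_x\sum_j\tau_j^2u_j(x)^2\Big\}.\tag{13}$$

**Step 3: a lower bound for proper estimators.** We use Assouad's method. Suppose that $n\le\ell$ of the $u_j$ have disjoint supports of measure $1/n$, on which $|u_j|=\sqrt n$, and that they share the same parameters $\tau,\mu$. Sums in this step run over these indices. Put
$$\delta^2=\min\{1/(8\ell),\ \mu/(\tau n)\}.$$
For signs $\epsilon_j$, let $y=\pm e_0$ with conditional mean $\delta\sum_j\epsilon_ju_j(x)e_0$. The projection of $f_\rho$ onto the closure of $\mathcal H$ in $L^2$ is $f_{\mathcal H}=\delta\sqrt\tau\sum_j\epsilon_jF_j$, and $\|f_{\mathcal H}\|_{\mathcal H}\le1$. For $f\in\mathcal H$ it follows that
$$\mathcal E[f]=\|f-f_{\mathcal H}\|_\nu^2\ge\sum_j\big(\langle f,F_j\rangle_\nu-\delta\sqrt\tau\,\epsilon_j\big)^2 .$$

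Let $\beta=\delta\sqrt n\le1/2$. If one sign is changed, the Kullback–Leibler divergence between the two laws of $\mathbf z$ is
$$\frac\ell n\,\beta\log\frac{1+\beta}{1-\beta}\le4\ell\delta^2\le\frac12 .$$
By Pinsker's inequality their total variation distance is at most $1/2$. So, for uniformly random signs, each of the $n$ terms has mean at least $\delta^2\tau/2$. Therefore
$$\mathcal R_\ell^{\mathcal H}(\nu)\ge\frac12\min\Big\{\frac{\tau n}{8\ell},\ \mu\Big\}.\tag{14}$$

**Step 4: choice of the parameters.** For (ii), let the $u_j$ be the normalized indicators of a partition into $n=d-1$ equal intervals. Take $\tau_j=n^{-1/2}$, and a common $\mu_j$ small enough that $\kappa\le1$. Then apply (13) and (14).

For (iii), let the $u_j$ be the Haar wavelets. On the level containing $n=2^k$ of them, put $\tau_j=n^{-a}$ and $\mu_j=\mu_0n^{-b}$, where $1/2<a<1$ and $b\ge a$. The sum in (13) is $\sum_k2^{k(1-2a)}<\infty$. Also
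$$K(x,x)\le2\sum_j\mu_j\,e_j\otimes e_j+2\mu_0\Big(\sum_k2^{k(1-a-b)}\Big)e_0\otimes e_0,$$
so $\|K(x,x)\|_2\le1$ for small $\mu_0$.

In (14), take $n$ to be the largest power of two not exceeding $\ell^{1/(1+b-a)}$. This gives the lower bound with $\theta=b/(1+b-a)$. The choice $a=b=\theta$ covers all of $(1/2,1)$. If $\theta>2/3$, one can instead take $b>1$ close to $1$ and $a=1-b(1-\theta)/\theta$. Then $\operatorname{Tr}T=\sum_j\mu_j<\infty$. ∎

## 5 Risk bounds for an unknown marginal

We first show that the advantage over RLS disappears in the worst case over marginals. Let $\mathcal L^*(\lambda)$ and $\mathcal D^*(\lambda)$ be the suprema over $\nu$ of $\mathcal L_1(\lambda)$ and $\mathcal D(\lambda)$, and put
$$\varepsilon_\ell^*=\inf_{\lambda>0}\{\lambda R^2+M\mathcal L^*(\lambda)/\ell\}.$$

**Theorem 6** *Under Hypotheses 1 and 2, for $\lambda\ge5\kappa/\ell$,*
$$\mathbb E\,\mathcal E[f_{\mathbf z}^\lambda]\le\lambda R^2+22M\mathcal L_1(\lambda)/\ell.\tag{15}$$
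*If $\ell\ge M/(\kappa R^2)$, then*
$$c\,\varepsilon_\ell^*\le\sup_\nu\mathcal R_\ell(\nu)\le\inf_\lambda\sup_\rho\mathbb E\,\mathcal E[f_{\mathbf z}^\lambda]\le64\,\varepsilon_\ell^*,\tag{16}$$
*where $\rho$ ranges over all distributions with $\|y\|^2\le M$.*

**PROOF.** **Step 1: the expected resolvent.** Let $\alpha=\kappa/(\ell\lambda)\le1/5$. For a fixed operator $Q\ge\ell\lambda$, the operator $U=Q^{-1/2}T_xQ^{-1/2}$ satisfies $0\le U\le\alpha$. Hence
$$\mathbb E(1+U)^{-1}\le1-\frac{\mathbb EU}{1+\alpha}\le\Big(1+\frac{\mathbb EU}{1+\alpha}\Big)^{-1}.$$
This says that $\mathbb E(Q+T_x)^{-1}\le(Q+T/(1+\alpha))^{-1}$. Applying it to one input at a time gives
$$\mathbb E\Big(\sum_{j=1}^\ell T_{x_j}+\ell\lambda\Big)^{-1}\le\frac{1+\alpha}\ell(T+\lambda)^{-1}.\tag{17}$$

**Step 2: proof of (15).** Take $\ell+1$ examples, and let $f^+$ minimize $\sum_i\|y_i-f(x_i)\|^2+\ell\lambda\|f\|_{\mathcal H}^2$. Put $r_i=y_i-f^+(x_i)$ and $\xi_i=y_i-f_R(x_i)$. Expanding the functional around $f^+$ gives
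$$\sum_i\|r_i\|^2+\sum_i\|r_i-\xi_i\|^2\le\sum_i\|\xi_i\|^2+\ell\lambda R^2 .$$
By the normal equations, RLS trained without example $i$ has residual $(1+H_i)r_i$ on that example, where
$$H_i=K_{x_i}^*\Big(\sum_{j\ne i}T_{x_j}+\ell\lambda\Big)^{-1}K_{x_i}\le\alpha .$$
Since $2\alpha(2+\alpha)\le1$,
$$\|(1+H_i)r_i\|^2\le\|r_i\|^2+(2+\alpha)\langle r_i,H_ir_i\rangle\le\|r_i\|^2+\|r_i-\xi_i\|^2+2(2+\alpha)\langle\xi_i,H_i\xi_i\rangle .$$
By (17), $\mathbb E\langle\xi_i,H_i\xi_i\rangle\le4M(1+\alpha)\mathcal L_1(\lambda)/\ell$. Averaging over $i$ and taking expectations proves (15).

**Step 3: comparison of $\mathcal D^*$ and $\mathcal L^*$.** Let $\lambda>0$ be arbitrary. Fix $\nu$ with $L=\mathcal L_1(\lambda)\ge1$, and put $h(x)=\|P(x,x)\|$. Choose measurable unit vectors $e(x)$ with $\langle e(x),P(x,x)e(x)\rangle\ge h(x)/2$.

Draw $n=\lfloor L\rfloor$ points $x_i$ independently, with density $(L+h)/(2L)$ relative to $\nu$. Give them weights $w_i=L/(n(L+h(x_i)))$. Then $\sum_iw_i\le1$ and $\mathbb E[w_iT_{x_i}]=T/(2n)$.

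Let $\nu'$ be the probability measure proportional to $\sum_iw_i\delta_{x_i}$. Apply (3) to $\nu'$ and $\Pi=e\otimes e$, and keep only the diagonal terms. Since $\sum_iw_i\le1$, this gives $\mathcal D^*(\lambda)\ge\sum_il_i^2$, where
$$l_i=w_i\Big\langle K_{x_i}e(x_i),\Big(\sum_jw_jT_{x_j}+\lambda\Big)^{-1}K_{x_i}e(x_i)\Big\rangle_{\mathcal H}.$$
By operator convexity of the inverse,
$$\mathbb E[l_i\mid x_i]\ge\big\langle e(x_i),\,w_iP(x_i,x_i)\big(1+w_iP(x_i,x_i)\big)^{-1}e(x_i)\big\rangle\ge\frac{w_ih(x_i)}{2(1+w_ih(x_i))}\ge\frac{h(x_i)}{4(L+h(x_i))}.$$
So $\mathbb El_i\ge1/8$ and $\mathcal D^*(\lambda)\ge n/64\ge(L-1)/64$. Applying (2) to point masses also gives $\mathcal D^*(\lambda)\ge1/4$ for $\lambda\le\kappa$. Together these yield
$$\mathcal L^*(\lambda)\ge\mathcal D^*(\lambda)\ge\max\{1/4,\ \mathcal L^*(\lambda)/68\}\qquad\text{for }\lambda\le\kappa.\tag{18}$$

**Step 4: proof of (16).** By (18), $\varepsilon_\ell^*\ge\kappa R^2/(4\ell)$. Taking $\lambda=\kappa$ shows that $\varepsilon_\ell^*\le\kappa R^2+M/\ell\le2\kappa R^2$. Thus $\lambda=\varepsilon_\ell^*/(2R^2)$ is allowed in both (9) and (18). It satisfies $M\mathcal L^*(\lambda)/\ell\ge\varepsilon_\ell^*/2$, which gives the first inequality.

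The middle inequality is immediate. For the last, choose $\lambda_0$ attaining $\varepsilon_\ell^*$ within a factor of two. Apply (15) at $\lambda_0+5\kappa/\ell$, noting that $\mathcal L^*$ is nonincreasing. ∎

We now construct an algorithm that profits from a favorable marginal without knowing it. Assume, as in [4], that $\kappa_2=\sup_x\|K(x,x)\|_2$ is finite, and let $\lambda\ge\kappa_2/\ell$. Put
$$J=\lfloor2\log_2\ell\rfloor+2,\qquad r_k=2^{1-k}\ell^2 .$$
Set aside $J$ blocks $\mathbf x_0,\dots,\mathbf x_{J-1}$, each containing $n=\lfloor\ell/(2J)\rfloor$ inputs. Let $\mathbf z'$ consist of the remaining $\ell'\ge\ell/2$ examples.

*Estimating the smoother.* Let $\hat T$ be the average of $T_x$ over $\mathbf x_0$, and put $\hat P(t,x)=K_t^*(\hat T+\lambda)^{-1}K_x$.

*Ordering the output directions.* Let $\Pi_0(x)=1$, and let $\Pi_1(x)$ be the spectral projection of $K(x,x)$ on $(\lambda,\infty)$. For $k=1,\dots,J-1$ put
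$$V_k(x)=\frac1n\sum_{t\in\mathbf x_k}\Pi_k(x)\hat P(x,t)\Pi_k(t)\hat P(t,x)\Pi_k(x),$$
and let $\Pi_{k+1}(x)$ be the spectral projection of $V_k(x)$ on $(2\operatorname{Tr}V_k(x)/r_k,\infty)$. These projections decrease, and $\operatorname{rank}\Pi_k(x)\le r_k$ for $k\ge1$. In particular $\Pi_J=0$. With $Q_k=\Pi_k-\Pi_{k+1}$, define
$$B(t,x)=\sum_{j,k=0}^{J-1}\operatorname{sign}(j-k)\,Q_j(t)\hat P(t,x)Q_k(x),\qquad\operatorname{sign}(0)=0 .$$

*Correcting RLS.* Solve
$$\tilde f(t)=f_{\mathbf z'}^\lambda(t)+\frac1{\ell'}\sum_{(x,y)\in\mathbf z'}B(t,x)\big(y-\tilde f(x)\big).\tag{19}$$
At the sample points this is a linear system whose operator is the identity plus a skew-adjoint operator, so the solution exists and is unique. The output $f_{\mathbf z}(t)$ is the projection of $\tilde f(t)$ onto the ball of radius $\sqrt M$ in $Y$.

**Theorem 7** *There are universal constants $C_1,C$ with the following property. Assume Hypotheses 1 and 2, $\kappa_2<\infty$ and $\lambda\ge\kappa_2/\ell$. Then the estimator above satisfies*
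$$\mathbb E\,\mathcal E[f_{\mathbf z}]\le\lambda R^2+CM\Big(\frac{J(\mathcal D(\lambda)+1)}\ell+\frac{J^8\mathcal L_1(\lambda)\mathcal L_\infty(\lambda)}{\ell^2}\Big),\tag{20}$$
*provided that $\ell\ge C_1J^4\mathcal L_\infty(\lambda)$.*

**PROOF.** We omit the argument $\lambda$. Put $\beta=C_0J^2\mathcal L_\infty/\ell$. Since $n\ge\ell/(4J)$, in each use of Proposition 3 below we have $b^2/a\le2\ell^3$, and the exponential factor is at most $e^{-C_0J/160}$. Fix $C_0\ge1$ so that each use fails with probability at most $\ell^{-2}$.

By increasing $C_1$ we can make $J^2\beta$ smaller than any prescribed constant; in particular $\beta\le1/4$. The constants $C$ below do not depend on $C_1$. The final projection ensures that $I[f_{\mathbf z}]\le\min\{I[\tilde f],4M\}$.

**Step 1: the estimated smoother.** Write $\hat P(t,x)=\varphi_t^*W\varphi_x$, where
$$W=(T+\lambda)^{1/2}(\hat T+\lambda)^{-1}(T+\lambda)^{1/2}.$$
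Apply Proposition 3 to $\varphi_x\varphi_x^*$ with $a=\mathcal L_\infty$, $b=\ell$ and $\epsilon=\sqrt\beta$. Outside the exceptional event, $\|W^{-1}-1\|\le\sqrt\beta$. Hence
$$W\le2,\qquad0\le\hat P\le2P,\qquad\|P-\hat P\|_{\rm c}^2\le4\beta\mathcal L_1.\tag{21}$$

**Step 2: the quality of the ordering.** Assume (21). Put $\hat\varphi_x=W^{1/2}\varphi_x$ and
$$D_k=\int\hat\varphi_t\Pi_k(t)\hat\varphi_t^*\,d\nu(t).$$
For $k\ge1$, let $\hat D_k$ be the corresponding average over $\mathbf x_k$. Conditionally on the earlier blocks, apply Proposition 3 to
$$(D_k+\beta)^{-1/2}\hat\varphi_t\Pi_k(t)\hat\varphi_t^*(D_k+\beta)^{-1/2},$$
with $a=2\mathcal L_\infty/\beta$, $b=2\ell/\beta$ and $\epsilon=1/2$. This gives $D_k\le2\hat D_k+\beta$. Let $\Omega_1$ be the event that (21) and all these inequalities hold. Its complement has probability at most $J\ell^{-2}$.

For a unit vector $v$ in the range of $Q_k(x)$, we have $(\hat P+B)_xv=(Q_k+2\Pi_{k+1})\hat P_xv$. Thus
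$$\|(\hat P+B)_xv\|_\nu^2\le4\langle\hat\varphi_xv,D_k\hat\varphi_xv\rangle .$$
On $\Omega_1$, this is at most $8$ for $k=0$, because $D_0\le2$ and $\|\hat\varphi_xv\|^2\le\langle v,K(x,x)v\rangle/\lambda\le1$. For $k\ge1$ it is at most
$$8\langle v,V_k(x)v\rangle+8\beta\|\varphi_x\|^2\le16\operatorname{Tr}V_k(x)/r_k+8\beta\|\varphi_x\|^2 .$$
By the Cauchy–Schwarz inequality, $\|(\hat P+B)_x\|^2$ is at most the sum of these $J$ bounds.

Now $\int\operatorname{Tr}V_k\,d\nu=\operatorname{Tr}(\hat D_kD_k)$. Given the earlier blocks, its mean is
$$\operatorname{Tr}D_k^2=\|\Pi_k\hat P\Pi_k\|_2^2\le4\|\Pi_kP\Pi_k\|_2^2\le4r_k\mathcal D,$$
by (21) and (3). Therefore
$$\mathbb E\big[\|P+B\|_{\rm c}^2\,\mathbf 1_{\Omega_1}\big]\le C(1+J\mathcal D+J\beta\mathcal L_1).\tag{22}$$

**Step 3: linearization of (19).** Fix blocks in $\Omega_1$, and take $f^B,\omega,\sigma$ from Lemma 2. Define
$$\Psi_xv=(\varphi_xQ_k(x)v)_k\in\mathcal H^J,\qquad(\Psi\alpha)(x)=\Psi_x^*\alpha,\qquad S=(\operatorname{sign}(j-k)W)_{j,k}.$$
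Then $\|\Psi_x\|\le\|\varphi_x\|$, $S^*=-S$, $\|S\|\le2J$ and $B=\Psi S\Psi^*$. The operator $D=\Psi^*\Psi$ is block diagonal with blocks $\int\varphi_xQ_k(x)\varphi_x^*\,d\nu\le1$, so $\|\Psi\|\le1$.

Let $\mathbb G$ denote the average over $\mathbf z'$ minus the expectation, and set
$$\zeta_0=\mathbb G[\varphi_x(y-f^\lambda(x))],\qquad\zeta=\mathbb G[\Psi_x(y-f^B(x))],$$
$$\Delta_0=\mathbb G[\varphi_x\varphi_x^*],\qquad\Delta=\mathbb G[\Psi_x\Psi_x^*].$$
By the normal equations, $\vartheta=(T+\lambda)^{1/2}(f_{\mathbf z'}^\lambda-f^\lambda)$ satisfies $\vartheta=\zeta_0-\Delta_0\vartheta$. Subtracting the equation for $f^B$ from (19) gives $\tilde f-f^B=\Psi\delta$, where
$$\delta+S(D+\Delta)\delta=(\vartheta,\dots,\vartheta)+S\zeta.\tag{23}$$
Applying $\Psi$, we obtain
$$(1+B)(\tilde f-f^B)=w_0-\Phi\Delta_0\vartheta-\Psi S\Delta\delta,\qquad w_0=\Phi\zeta_0+\Psi S\zeta.\tag{24}$$

**Step 4: bounds on the terms of (24).** The leading term can be written as
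$$w_0=\mathbb G\big[(P+B)_x(y-f_R(x))+P_x(f_R-f^\lambda)(x)+B_x(f_R-f^B)(x)\big].$$
Put $\eta=\|\zeta_0\|+\|\zeta\|$ and $\zeta_1=\Delta S\Psi^*\omega=\mathbb G[\Psi_x(B\omega)(x)]$. Using $\|f_R-f^B\|_\nu^2\le2\sigma^2$ and (6), we get
$$\mathbb E\|w_0\|_\nu^2\le C\Big(\frac{M\|P+B\|_{\rm c}^2}\ell+\beta\sigma^2\Big),\qquad\mathbb E\eta^2\le C\,\frac{M\mathcal L_1+\mathcal L_\infty\sigma^2}\ell,\qquad\mathbb E\|\zeta_1\|^2\le\frac{2\mathcal L_\infty\sigma^2}\ell.\tag{25}$$

Note that $\|\Psi_x\Psi_x^*\|_2=\|\sum_kQ_k(x)P(x,x)Q_k(x)\|_2\le\ell$. So Proposition 3, with the parameters of Step 1, shows that
$$\Omega_2=\{\|\Delta_0\|\le\sqrt\beta,\ \|\Delta\|\le\sqrt\beta\}$$
has probability at least $1-2\ell^{-2}\ge1/2$. On $\Omega_2$ we have $\|\vartheta\|\le2\eta$.

Let $v$ be the right side of (23), and put $\tilde D=D+\Delta\ge0$. Taking the scalar product of (23) with $\tilde D\delta$ removes the skew-adjoint term and gives $\|\tilde D^{1/2}\delta\|\le\|\tilde D^{1/2}v\|$. Hence, on $\Omega_2$,
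$$\|\delta\|\le(1+\|S\|\|\tilde D\|)\|v\|\le CJ^2\eta .$$

**Step 5: the excess risk.** We have $\langle\Psi S\Delta\delta,\omega\rangle_\nu=-\langle\delta,\zeta_1\rangle$. Thus (5), (6) and (24) give, on $\Omega_2$,
$$\mathcal E[\tilde f]\le\lambda R^2-\sigma^2-2\langle w_0,\omega\rangle_\nu+3\|w_0\|_\nu^2+CJ^6\beta\eta^2+C\sigma\sqrt\beta\,\eta+CJ^2\eta\|\zeta_1\| .$$
By (25) and the Cauchy–Schwarz inequality, the last two terms have total expectation at most $\sigma^2/4+CJ^2\beta\,\mathbb E\eta^2$. Since $w_0$ has mean zero,
$$-2\,\mathbb E[\langle w_0,\omega\rangle_\nu\mathbf 1_{\Omega_2}]=2\,\mathbb E[\langle w_0,\omega\rangle_\nu\mathbf 1_{\Omega_2^c}]\le\mathbb E\|w_0\|_\nu^2+2M\ell^{-2}.$$
Outside $\Omega_2$ we use $\mathcal E[f_{\mathbf z}]\le4M$. Conditionally on the blocks, we conclude that
$$\mathbb E\,\mathcal E[f_{\mathbf z}]\le\lambda R^2-\sigma^2\Big(\frac14-C\beta-CJ^4\beta^2\Big)+\frac{CM}\ell\big(\|P+B\|_{\rm c}^2+J^6\beta\mathcal L_1+1\big).$$
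For $C_1$ large, the term in $\sigma^2$ is nonpositive. Averaging over the blocks, with (22) on $\Omega_1$ and the bound $4M$ outside it, proves (20). ∎

The last term in (20) is, up to logarithms, the variance term of RLS in (15) multiplied by $\mathcal L_\infty(\lambda)/\ell$. It is at most $CJ^8M/\ell$ when $\lambda\le\kappa$ and $\ell\ge\kappa\mathcal N(\lambda)/\lambda$. The second inequality follows from the sample size condition of [4].

Finally, consider the kernels of Theorem 5(iii). Bounding $P(x,x)$ in the same way as $K(x,x)$ gives, for $\lambda\le1$,
$$\mathcal L_\infty(\lambda)\le2+2\sum_k2^{k(1-a)}\min\{1,\mu_02^{-kb}/\lambda\}=O\big(\lambda^{-(1-\theta)/\theta}\big).$$
By (15), RLS with $\lambda=\ell^{-\theta}$ attains the rate $\ell^{-\theta}$, which is therefore the exact rate of the best proper estimator. For $\theta>2/3$, Theorem 7 with $\lambda=1/\ell$ gives excess risk $O(\log\ell/\ell)$ without any knowledge of the marginal.
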